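\documentclass[10pt, twocolumn, twoside]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{One-Hop Feedback Control of Merge-Free Traffic Networks with Ordered Linear Costs: An Exchange Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finite-horizon optimal control of the cell transmission model is considered, with constant split ratios, unlimited on-ramp storage, and the Courant--Friedrichs--Lewy condition. A theorem of Jafari and Savla states that, in a network without merge junctions, it is optimal to keep every outflow at its upper limit. The cost is linear, its state weights are non-negative and do not increase downstream, and its flow weights are non-positive and do not decrease in time. We give a short proof of this theorem in full. The flow that is held back at one time step is released and is subtracted from the flow of the next step, which is temporarily allowed to become negative. This exchange alters the state at a single instant, preserves every upper bound, and does not raise the cost. Repeating it once per time step turns any feasible control into the fully open one. The proof needs no value function, change of coordinates, or summation by parts.
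\end{abstract}

\section{Introduction}\label{SEC_Intro}

Freeways and other transport infrastructures extend over large areas, so a flow controller that relies only on nearby measurements is much easier to operate than one that monitors the whole network. A standard model for the design of such controllers is the \emph{Cell Transmission Model} (CTM) \cite{Daganzo94}. The road is divided into cells, and the mass of each cell changes by the difference between its inflow and its outflow. The outflow is limited by the \emph{demand} of the cell and by the \emph{supply} of the cells it feeds, and a controller may reduce it further, as a valve would.

With a linear cost and piecewise affine demand and supply, the best valve settings solve a linear program that couples all cells and all time steps. Jafari and Savla \cite[Theorem~3]{JS18} identified a case in which the solution is nevertheless local. If the split ratios are constant, no roads merge, and the cost weights are ordered along the network and in time, then every valve should be fully open. This is a feedback law with a \emph{one-hop} information structure: each valve reads only its own cell and the cells that it feeds. Their proof eliminates the states from the cost and applies backward dynamic programming. It treats one stage, two stages, and then a general stage, through a recursion on weighted sums of nested minima.

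Closely related results were known earlier. Gomes and Horowitz \cite{Gomes06} showed that a relaxed ramp-metering problem is exact by raising a slack flow and following the perturbation forward in time. Como, Lovisari, and Savla \cite[Proposition~2]{Como16} used the maximum principle to show that ordinary and diverge junctions need no control. Their result is in continuous time, for the total traffic volume as the cost, and for demand and supply with equal slopes.

The closest work is that of Schmitt and Lygeros \cite{SL18}, who obtained the same conclusion in discrete time for concave demand and supply, with the total time spent as the cost and with controlled merges; see also \cite{SRL17, SL18b}. They rewrite the CTM with cumulative flows as states and prove that the new system is monotone. Their method can be adapted to the weighted costs of \cite{JS18}, and this is the simplest earlier route to the theorem known to us. It has four steps: (i) pass to cumulative flows; (ii) verify that the transformed junction rules are monotone; (iii) compare two trajectories by induction; and (iv) express the cost in cumulative flows by summation by parts.

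This paper replaces these steps by a single exchange between two consecutive time steps, carried out in the original variables. Interchange arguments are classical in scheduling \cite{Smith56}, and the idea of raising a slack flow is in \cite{Gomes06}. The difficulty in the CTM is that vehicles released early are missing later, so the perturbation spreads through the network and over the horizon. We prevent this by \emph{subtracting the entire released flow from the next step, even if the result is negative}. Only one state vector then changes. The constraints are checked cell by cell, with no reference to junctions, and the change in cost has the right sign directly by the hypotheses on the weights. The theorem is due to \cite{JS18}; the contribution here is the proof.

Section~\ref{SEC_preliminary} describes the model. Section~\ref{SEC_traffic} states the theorem, illustrates the exchange, and records what else the same argument gives. Section~\ref{SEC_conclusion} concludes, and the Appendix contains the proofs.

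\section{Preliminaries and Notations}\label{SEC_preliminary}

Inequalities between vectors are meant coordinatewise. The network has cells $1,\ldots,n$. A constant fraction $R_{ij}\geq 0$ of the outflow of cell $i$ enters cell $j$, where $\sum_j R_{ij}=1$, except that this sum is zero for an off-ramp. If $R_{ij}>0$, then $i$ is a \emph{predecessor} of $j$ and $j$ is a \emph{successor} of $i$. The set of successors of $i$ is $\mathcal{E}_i^+$. In a network with \emph{no merge junction}, every cell has at most one predecessor.

Cell $i$ has length $\ell_i$, free-flow speed $v_i$, congestion wave speed $w_i$, jam density $\gamma_i$, and capacity $C_i$, all positive. Its demand and supply at mass $z\in\mathbb{R}$ are
\begin{equation}\label{demand_supply}
\begin{split}
d_i(z)&=\min\{(v_i/\ell_i)z,\;C_i\},\\
s_i(z)&=\min\{w_i(\gamma_i-z/\ell_i),\;C_i\}.
\end{split}
\end{equation}
Let $T_s$ be the sampling period, and let $x^k$, $u^k$, $y^k$, and $\lambda^k$ be the vectors of masses, outflows, inflows, and exogenous inflows at time $k$. For $k=0,\ldots,N-1$, the dynamics are
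\begin{equation}\label{dynamics}
x^{k+1}=x^k+T_s(y^k-u^k),\qquad y^k=\lambda^k+R^\top u^k.
\end{equation}
A control sequence $u=(u^0,\ldots,u^{N-1})$ is \emph{feasible} if, for all $i$ and $k$, it satisfies the upper bounds
\begin{equation}\label{upper}
u_i^k\leq d_i(x_i^k),\qquad y_i^k\leq s_i(x_i^k),
\end{equation}
and the sign constraint $u^k\geq 0$ (which implies $y^k\geq 0$). The following are the standing assumptions of \cite{JS18}.

\begin{assumption}\label{A_boundary}
An on-ramp $i$ has no predecessor, has $\gamma_i=\infty$ (so that $s_i\equiv C_i$), and receives $0\leq\lambda_i^k\leq C_i$. All other cells have $\lambda_i^k=0$. The initial state lies in $\mathcal{X}=\{x\in\mathbb{R}^n\,|\,0\leq x_i\leq\ell_i\gamma_i,\ \forall i\}$.
\end{assumption}

\begin{assumption}[Courant--Friedrichs--Lewy]\label{A_CFL}
For every cell, $v_iT_s\leq\ell_i$ and $w_iT_s\leq\ell_i$.
\end{assumption}

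Assumption~\ref{A_CFL} is used only through the following property of (\ref{demand_supply}):
\begin{itemize}
\item[(P)] $d_i$ is non-decreasing, $s_i$ is non-increasing, and both are Lipschitz with constant $1/T_s$.
\end{itemize}
In particular, a feasible step from $x^k\in\mathcal{X}$ ends in $\mathcal{X}$. Indeed, (P) and $d_i(0)=0$ give $T_su_i^k\leq x_i^k$, while (P) and $s_i(\ell_i\gamma_i)=0$ give $T_sy_i^k\leq\ell_i\gamma_i-x_i^k$ when $\gamma_i$ is finite.

The performance index to be minimized is
\begin{equation}\label{cost}
J(u)=\sum_{k=0}^{N}\sum_{i=1}^n\alpha_i^kx_i^k+\sum_{k=0}^{N-1}\sum_{i=1}^n\beta_i^ku_i^k.
\end{equation}
There is no control at time $N$, and we set $\beta_i^N=0$.

\section{Traffic Network}\label{SEC_traffic}

\subsection{One-Hop Feedback Control}

The \emph{fully open} feedback law is $u^k=\bar{u}(x^k)$, where
\begin{equation}\label{open_law}
\begin{split}
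\bar{u}_i(x)&=\min\Big\{d_i(x_i),\Big(\frac{s_j(x_j)}{R_{ij}}\Big)_{j\in\mathcal{E}_i^+}\Big\}\\
&=\min\Big\{\frac{v_i}{\ell_i}x_i,\,C_i,\Big(\frac{w_j}{R_{ij}}\big(\gamma_j-\frac{x_j}{\ell_j}\big),\frac{C_j}{R_{ij}}\Big)_{j\in\mathcal{E}_i^+}\Big\}.
\end{split}
\end{equation}

\begin{theorem}[Jafari and Savla {\cite[Theorem~3]{JS18}}]\label{thm_main}
Let Assumptions~\ref{A_boundary} and~\ref{A_CFL} hold for a network with constant split ratios and no merge junction. Suppose that, for all $i$ and $k$,
\begin{equation}\label{weights}
\begin{gathered}
\alpha_i^k\geq 0,\qquad \alpha_i^k\geq\alpha_j^k\quad\forall j\in\mathcal{E}_i^+,\\
\beta_i^0\leq\beta_i^1\leq\cdots\leq\beta_i^{N-1}\leq 0.
\end{gathered}
\end{equation}
Then the sequence $u^*$ generated by the law (\ref{open_law}) is feasible, and $J(u^*)\leq J(u)$ for every feasible sequence $u$.
\end{theorem}

\emph{Proof}: See the Appendix.

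The competitor $u$ may be chosen with knowledge of the entire state and of all future exogenous inflows. The one-hop law (\ref{open_law}) is therefore optimal among all centralized controllers, for every horizon and all $x^0$ and $\lambda$ allowed by Assumption~\ref{A_boundary}.

The proof opens the valves one time step at a time. Sending an additional unit of flow out of cell $i$ at time $k$, and one unit less at time $k+1$, saves
\begin{equation}\label{saving}
c_i^k=T_s\Big(\alpha_i^{k+1}-{\sum}_jR_{ij}\alpha_j^{k+1}\Big)+\beta_i^{k+1}-\beta_i^k
\end{equation}
in cost. Under (\ref{weights}) we have $c_i^k\geq 0$ for $k=0,\ldots,N-1$, because $\sum_jR_{ij}\leq 1$ and $\beta_i^N=0$.

\begin{example}
Take a single cell that is both an on-ramp and an off-ramp, with $T_s=\ell_1=v_1=w_1=C_1=1$, $\lambda=0$, $x^0=1$, $N=3$, and $J=\sum_kx^k$. Starting from a control that holds the traffic for two steps, the exchanges give
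\[
\begin{array}{c|c|c}
(u^0,u^1,u^2) & (x^0,x^1,x^2,x^3) & J\\\hline
(0,0,1) & (1,1,1,0) & 3\\
(1,-1,1) & (1,0,1,0) & 2\\
(1,0,0) & (1,0,0,0) & 1
\end{array}
\]
The middle row is not a physical control, but it obeys (\ref{upper}). Its negative entry restores the old state $x^2$, so that nothing later has to be adjusted. The next exchange removes that entry.
\end{example}

\begin{remark}
The vector $\delta$ released at time $k$ in the proof equals $\sum_{l\leq k}((u^*)^l-u^l)$, where $u$ is the original competitor. Thus the proof also shows that $u^*$ maximizes all cumulative flows, which is the fact behind the approach of \cite{SL18}. The monotonicity established there rests on property (P) as well. In the exchange argument the cumulative flows are a by-product and are never used.
\end{remark}

\subsection{Merge Junctions and Other Demand and Supply Functions}

The absence of merges serves only to make $\bar{u}(x)$ the largest feasible outflow vector at state $x$. The exchange itself is valid in any network. Let $\mathcal{M}$ be the set of cells that share a successor with another cell, that is, the cells entering a merge. The next result is not needed for Theorem~\ref{thm_main}.

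\begin{cor}\label{cor_merge}
Consider a network with constant split ratios that satisfies Assumption~\ref{A_boundary}. Let $d_i,s_i:\mathbb{R}\to\mathbb{R}$ be any functions satisfying (P), with $d_i(0)=0$, with $s_i\equiv C_i$ on on-ramps, and with $\gamma_i<\infty$ and $s_i(\ell_i\gamma_i)=0$ on the other cells. Define $\bar{u}$ by the first line of (\ref{open_law}), and suppose that $c_i^k\geq 0$ for all $i\notin\mathcal{M}$ and $0\leq k<N$. Given a feasible sequence $u$, let $\hat{u}$, with states $\hat{x}^k$ starting from $x^0$, be defined by
\[
\hat{u}_i^k=u_i^k\;\;(i\in\mathcal{M}),\qquad \hat{u}_i^k=\bar{u}_i(\hat{x}^k)\;\;(i\notin\mathcal{M}).
\]
Then $\hat{u}$ is feasible and $J(\hat{u})\leq J(u)$.
\end{cor}

\emph{Proof}: See the Appendix.

For concave demand and supply and the total time spent, the conclusion that only merging flows need to be controlled is due to Schmitt and Lygeros \cite{SL18}, who also treat other types of merge. Corollary~\ref{cor_merge} does not say how to choose the merging flows.

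\section{Conclusion}\label{SEC_conclusion}

For merge-free CTM networks with constant split ratios and ordered linear costs, the optimality of the fully open one-hop law follows from one local fact: moving flow one step earlier, within the current limits, violates no upper bound and does not raise the cost. Suspending the sign constraint confines this move to two time steps. The Courant--Friedrichs--Lewy condition preserves the bounds, the ordering of the weights gives the sign of the change in cost, and the absence of merges allows all valves to be fully open at once.

\section*{Appendix}

\emph{Proof of Theorem~\ref{thm_main}}:
A cell $j$ with a predecessor $i$ has no other, so $y_j^k=R_{ij}u_i^k$. A cell with no predecessor has $y_j^k=\lambda_j^k$, which obeys its bound whenever $x^k\in\mathcal{X}$. Hence, for $x^k\in\mathcal{X}$,
\begin{equation}\label{box}
\text{(\ref{upper}) holds at time $k$}\iff u^k\leq\bar{u}(x^k).
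\end{equation}
Since $\bar{u}\geq 0$ on $\mathcal{X}$ and feasible steps stay in $\mathcal{X}$, the sequence $u^*$ is feasible and its states lie in $\mathcal{X}$.

Now let $u$ be any real sequence that satisfies (\ref{upper}) at all times, \emph{with no sign constraint}, and that agrees with $u^*$ before some time $k<N$. Then $x^k\in\mathcal{X}$ is the state of $u^*$ at time $k$, and by (\ref{box}),
\[
\delta=\bar{u}(x^k)-u^k\geq 0,\qquad \eta=R^\top\delta\geq 0.
\]
\emph{Add $\delta$ to $u^k$ and, if $k+1<N$, subtract $\delta$ from $u^{k+1}$.} The new sequence agrees with $u^*$ up to and including time $k$. By (\ref{dynamics}), the state $x^{k+1}$ becomes
\[
\tilde{x}=x^{k+1}+T_s(\eta-\delta),
\]
and no other state changes, because the two modifications cancel from time $k+2$ on.

The bounds (\ref{upper}) still hold at time $k$ by (\ref{box}). The only other time affected is $k+1$, if $k+1<N$. There the outflow falls by $\delta$ and the inflow by $\eta$. Since $x^{k+1}-T_s\delta\leq\tilde{x}\leq x^{k+1}+T_s\eta$, property (P) gives
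\begin{equation}\label{check}
\begin{split}
u_i^{k+1}-\delta_i&\leq d_i(x_i^{k+1})-\delta_i\leq d_i(\tilde{x}_i),\\
y_i^{k+1}-\eta_i&\leq s_i(x_i^{k+1})-\eta_i\leq s_i(\tilde{x}_i).
\end{split}
\end{equation}
So the new sequence satisfies (\ref{upper}) at all times. The cost changes by
\begin{equation}\label{change}
\begin{split}
{\sum}_i\big[T_s\alpha_i^{k+1}(\eta_i-\delta_i)+(\beta_i^k-\beta_i^{k+1})\delta_i\big]\\
=-{\sum}_ic_i^k\delta_i\leq 0,
\end{split}
\end{equation}
where the convention $\beta_i^N=0$ covers the case $k=N-1$.

Starting from any feasible sequence, perform this exchange for $k=0,1,\ldots,N-1$ in turn. The cost never increases, and the final sequence is $u^*$. $\hfill\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{cor_merge}}:
Perform the same exchanges with $\delta_i=0$ for $i\in\mathcal{M}$ and $\delta_i=\bar{u}_i(x^k)-u_i^k$ for $i\notin\mathcal{M}$. The entries in $\mathcal{M}$ never change. Suppose that, before exchange $k$, the current sequence satisfies (\ref{upper}) at all times, and is non-negative and equal to $\hat{u}$ before time $k$. Then $x^k=\hat{x}^k$, and this state lies in $\mathcal{X}$ by the argument following (P). A cell $i\notin\mathcal{M}$ is the only predecessor of each of its successors, so (\ref{upper}) gives $\delta\geq 0$.

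The new outflow vector at time $k$ is $\hat{u}^k$. Each of its entries is either an original entry or $\bar{u}_i(x^k)$, so it is non-negative and obeys the demand bound. If a cell has a predecessor outside $\mathcal{M}$, its inflow obeys the supply bound by the definition of $\bar{u}$. The inflow of every other cell is unchanged. Finally, (\ref{check}) and (\ref{change}) hold as before, since they use only (P), $\delta\geq 0$, and $c_i^k\delta_i\geq 0$. The supposition therefore holds for $k+1$, and after $N$ exchanges we reach the feasible sequence $\hat{u}$ at no greater cost. $\hfill\blacksquare$

\begin{thebibliography}{9}

\bibitem{Daganzo94}
C.~F. Daganzo, ``The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory,'' \emph{Transportation Research Part B}, vol.~28, no.~4, pp. 269--287, 1994.

\bibitem{JS18}
S.~Jafari and K.~Savla, ``A decentralized optimal feedback flow control approach for transport networks,'' arXiv:1805.11271, 2018.

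\bibitem{Gomes06}
G.~Gomes and R.~Horowitz, ``Optimal freeway ramp metering using the asymmetric cell transmission model,'' \emph{Transportation Research Part C}, vol.~14, no.~4, pp. 244--262, 2006.

\bibitem{Como16}
G.~Como, E.~Lovisari, and K.~Savla, ``Convexity and robustness of dynamic traffic assignment and freeway network control,'' \emph{Transportation Research Part B}, vol.~91, pp. 446--465, 2016.

\bibitem{SL18}
M.~Schmitt and J.~Lygeros, ``An exact convex relaxation of the freeway network control problem with controlled merging junctions,'' \emph{Transportation Research Part B}, 2018; arXiv:1710.09216.

\bibitem{SRL17}
M.~Schmitt, C.~Ramesh, and J.~Lygeros, ``Sufficient optimality conditions for distributed, non-predictive ramp metering in the monotonic cell transmission model,'' arXiv:1611.06766, 2016.

\bibitem{SL18b}
M.~Schmitt and J.~Lygeros, ``On monotonicity of FIFO-diverging junctions,'' arXiv:1802.08065, 2018.

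\bibitem{Smith56}
W.~E. Smith, ``Various optimizers for single-stage production,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp. 59--66, 1956.

\end{thebibliography}

\end{document}
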